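# A Flat Spectrum Is Enough to Remember: How the Pseudo-Inverse Rule Sets Basins of Attraction and Spurious States

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-inverse rule builds a Hopfield network by setting every nonzero eigenvalue of the Hebbian matrix to one. Almost $N$ patterns then become fixed points of a network of $N$ neurons. How many errors can this network correct? Simulations going back to 1987 indicate macroscopic basins at every load below one, but the rigorous guarantee for random patterns covers only $O(N/\log N)$ memories. We show that with $p$ random binary patterns and $m=N-p\gg\log N$, the worst-case radius of attraction has exact order $m/\log(eN/m)$. Near saturation we also find the constants. In units of $m/\log(N/m)$, parallel updates correct every error pattern up to $0.0564\ldots$, the nearest spurious fixed point lies at $0.0965\ldots$, and parallel updates correct random errors up to $1/8$. All three constants are sharp.

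## 1 Introduction

An associative memory must hold its patterns and restore them from corrupted cues. The second task is harder to analyze, because it concerns whole trajectories of a nonlinear system whose weights depend on the patterns. For Hopfield's network [1] with Hebbian weights, exact recall is limited to order $N/\log N$ random patterns [2].

The classical remedy is the pseudo-inverse, or projection, rule [5, 6]. It keeps the eigenvectors of the Hebbian matrix and flattens its spectrum, which makes every stored pattern a fixed point. Kanter and Sompolinsky [6] found numerically that, once self-couplings are removed, the radius of attraction stays macroscopic at every load $\alpha=p/N<1$ and vanishes as $\alpha\to1$. To our knowledge this has not been proved. Two questions remain: *does the rule correct a constant fraction of errors at every load below one*, and *exactly how fast do its basins shrink*?

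We answer both. Write $m=N-p$, $\delta=m/N$ and $L=\log(1/\delta)$.

1. **Error correction at every load.** Every pattern is recovered exactly from any $cm/\log(e/\delta)$ errors, under parallel or serial updates. This order is optimal.

2. **Exact worst-case constants.** As $\delta\to0$, the parallel radius of attraction is asymptotic to $c_{\rm par}m/L$, and the distance to the nearest spurious fixed point is asymptotic to $c_{\rm fix}m/L$, where
$$
c_{\rm par}=\frac{\sqrt2-1+\log(2\sqrt2-2)}4=0.0564\ldots,\qquad c_{\rm fix}=\frac{2\log2-1}4=0.0965\ldots
$$
The main tool is an operator-norm coupling of the kernel of a random sign matrix with a Gaussian model.

3. **Exact threshold for random errors.** As $\alpha\to1$, parallel updates correct independent bit flips up to rate $\delta/(8L)$. Above this rate the trajectory never reaches any stored pattern.

## 2 Related Work

**Hebbian networks.** McEliece et al. [2] determined the capacity for exact recall. Komlós and Paturi [3] proved worst-case error correction, which is exact with order $N/\log N$ patterns. At small linear loads, [3] and Newman [4] obtain retrieval with residual errors.

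**Understanding the pseudo-inverse rule.** Venkatesh and Psaltis [7] established its linear fixed-point capacity. The closest rigorous result on attraction that we know is due to Dembo [8]: with $O(N/\log N)$ random memories, almost all of a Hamming sphere around each memory is attracted directly.

The physics literature computes the Gaussian law of the first parallel step and uses it to estimate basins [9]. It also studies the regime near saturation [10] and counts metastable states [11]. Our constant $1/8$ is the one that the first-step heuristic suggests. The new part of that result is control of all later steps, on both sides of the threshold. Dreaming networks [12] interpolate between the Hebbian and pseudo-inverse rules and were analyzed under replica symmetry. Recent comparisons still measure pseudo-inverse basins numerically [13].

**Techniques.** We use the restricted isometry viewpoint of Candès and Tao [14] and the Lyapunov function for parallel threshold dynamics [15]. Our coupling uses the martingale embedding idea of Eldan, Mikulincer and Zhai [16]. Boosting a weak second-moment bound by concentration goes back to Frieze [17].

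## 3 Preliminaries

### 3.1 Pseudo-Inverse Rule

The patterns are the columns of $X\in\{\pm1\}^{N\times p}$, whose entries are independent and uniform, with $1\le p<N$. Let $P$ be the orthogonal projection onto their span. It is obtained from the Hebbian matrix $H=XX^\top/N$ by replacing each nonzero eigenvalue with one. Put $Q=I-P$. The weight matrix is $J=P-\operatorname{diag}(P)$.

### 3.2 Retrieval Dynamics

Updating neuron $i$ sets $s_i$ to the sign of $(Js)_i$, and leaves it unchanged if $(Js)_i=0$. *Parallel* dynamics updates all neurons at once. *Serial* dynamics updates one at a time, in any order that visits each neuron infinitely often. The two have the same fixed points.

Fix a pattern $\xi$ and describe a state by its error set $S=\{i:s_i\ne\xi_i\}$. Define
$$
A=\delta^{-1}\operatorname{diag}(\xi)\,Q\operatorname{diag}(\xi),\qquad A^\circ=A-\operatorname{diag}(A),
$$
$$
f(S)=-A^\circ\mathbf 1_S,\qquad \mathcal E(S)=\mathbf 1_S^\top A\mathbf 1_S .
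$$
Since $A\mathbf 1=0$ and $J_{ij}=-Q_{ij}$ for $i\neq j$,
$$
\delta^{-1}\xi_i(Js)_i=A_{ii}-2f_i(S)=\mathcal E(S\cup\{i\})-\mathcal E(S\setminus\{i\}).\tag{1}
$$
An updated neuron is therefore wrong if $f_i(S)>A_{ii}/2$ and correct if $f_i(S)<A_{ii}/2$. Every serial flip strictly lowers $\mathcal E$, and the fixed points are the local minima of $\mathcal E$.

### 3.3 Probabilistic Tools

Logarithms are natural, and unmarked matrix norms are operator norms. We use standard Gaussian concentration and singular value bounds, together with two results of Rudelson and Vershynin.

* **Smallest singular value [18].** For an $n\times p$ random sign matrix $Y$ with $n\ge p$, and every $t>0$,
$$\Pr\{s_{\min}(Y)\le t(\sqrt n-\sqrt{p-1})\}\le(Ct)^{n-p+1}+e^{-cn}.$$
* **Hanson–Wright inequality [19].** If $y$ has independent, centered, unit-variance, uniformly subgaussian entries, then
$$\Pr\{|y^\top By-\operatorname{tr}B|>t\}\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).$$

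"With high probability" (w.h.p.) refers to $N\to\infty$ with $m/\log N\to\infty$. "For small $\delta$" means for all $\delta\le\delta_0$, where $\delta_0>0$ depends only on constants already chosen. In particular, $\delta$ may stay fixed as $N\to\infty$.

## 4 Theoretical Analysis

### 4.1 Analysis on Worst-Case Errors

#### 4.1.1 Theoretical Analysis for Every Load

By (1), retrieval near a pattern is governed by small principal submatrices of $Q/\delta$. These are close to the identity.

**Lemma 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\eta\le1$ and $1\le k\le N$, with $k\log(eN/k)\le c\eta^2m$. With probability at least $1-Ce^{-c\eta^2m}$, the matrix $X$ has rank $p$ and $\|Q_{TT}/\delta-I\|\le\eta$ for all $|T|\le k$.*

The size condition holds whenever $k\le\kappa(\eta)m/\log(e/\delta)$, for a suitable $\kappa(\eta)>0$. Taking $k=2$ also gives, w.h.p.,
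$$
\max_i|A_{ii}-1|+\max_{i\ne j}|A_{ij}|=o(1).\tag{2}
$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose $k=\lfloor cm/\log(e/\delta)\rfloor\ge1$. With probability at least $1-Ce^{-cm}$, for every pattern and every initial state with at most $k$ errors:*

*(i) each parallel step divides the number of errors by at least five;*

*(ii) serial dynamics ends at the pattern;*

*(iii) if $J$ is replaced by any $J'$ with $\|J'-J\|\le\theta\delta$ and $5\theta^2N\le k$, then parallel dynamics eventually stays within $5\theta^2N$ errors of the pattern.*

See Appendices A.1 and A.2 for the proofs.

Part (iii) covers incomplete flattening. By [18], the nonzero eigenvalues of $H$ are at least $c\delta^2$ w.h.p. The dreaming matrix $(1+t)H(I+tH)^{-1}$ of [12] is then within $C/(t\delta^2)$ of $P$. At every fixed load below one, its off-diagonal part therefore retrieves all patterns up to an error fraction $O(t^{-2})$ once $t$ is large.

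#### 4.1.2 Theoretical Analysis for Loads near One

Sharp constants require knowing exactly which atypical submatrices occur in $A$. The kernel of a sign matrix is not rotation invariant, so we first compare it with a Gaussian model. By symmetry we take $\xi$ to be the first pattern.

**Lemma 2.** *Let $\eta>0$. For small $\delta$, one can construct jointly with $X$ a matrix $\Psi\in\mathbb R^{n\times N}$ and a standard Gaussian matrix $G\in\mathbb R^{m\times n}$ independent of $\Psi$, with the following property. Put $\widehat A=\Psi^\top G^\top G\Psi/m$. Then w.h.p., for all $|T|\le m/L$,*
$$
\|(\Psi^\top\Psi)_{TT}-I\|\le\eta,\qquad\|A_{TT}-\widehat A_{TT}\|\le\eta .
$$

For a positive semidefinite matrix $M$, or a nonnegative scalar, define
$$
\mathcal I(M)=\tfrac12\big(\operatorname{tr}(M-I)-\log\det M\big).
$$
The next two lemmas say that a deviation $M$ costs $m\mathcal I(M)$, and that each neuron involved pays for $L$ of this cost.

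**Lemma 3.** *Let $\eta>0$. For small $\delta$, w.h.p., every set $T$ with $|T|\le m/L$ and every matrix $U$ with at most three orthonormal columns in $\mathbb R^T$ satisfy*
$$
\mathcal I(U^\top A_{TT}U)\le|T|L/m+\eta .
$$

**Lemma 4.** *Let $r\in\{1,2\}$, let $M$ be an $r\times r$ positive definite matrix, and let $0<c_*<1/4$. Suppose that $\mathcal I(M)<rc_*$ and that $\mathcal I(M_{aa})<c_*$ for each $a$. Put $k=\lfloor c_*m/L\rfloor$ and let $\eta>0$. For small $\delta$, w.h.p. there are disjoint sets $S_1,\dots,S_r$ of size $k$, with union $T$, such that*
$$
\|A_{TT}-\Sigma\|\le\eta,\qquad\Sigma=I+U(M-I)U^\top,\qquad U=k^{-1/2}[\mathbf 1_{S_1},\dots,\mathbf 1_{S_r}].
$$

Let $r_{\rm par}$ be the largest radius within which every state converges to $\xi$ under parallel dynamics. Let $d_{\rm fix}$ be the Hamming distance from $\xi$ to the nearest other fixed point.

**Theorem 2.** *Let $\eta>0$. For small $\delta$, w.h.p.,*
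$$
|r_{\rm par}L/m-c_{\rm par}|\le\eta,\qquad|d_{\rm fix}L/m-c_{\rm fix}|\le\eta .
$$
*The lower bounds hold for all patterns simultaneously.*

The proofs are in Appendices A.3–A.6. A ball contained in a basin has no second fixed point, and for $\delta\ge\delta_0$ the radius is trivially at most $N\le m/\delta_0$. Theorems 1 and 2 thus show that the worst-case radius is $\Theta(m/\log(e/\delta))$ at every load, for both dynamics. Since $c_{\rm par}<c_{\rm fix}$, parallel retrieval fails before spurious fixed points appear. The failing trajectories that we construct oscillate.

### 4.2 Analysis on Random Errors

Now fix $\alpha\in(0,1)$, let $p/N\to\alpha$, and flip each bit of $\xi$ independently with a fixed probability $\varepsilon\in(0,1/2]$. Put
$$
\varepsilon_*(\alpha)=\frac{1-\alpha}{8\log(1/(1-\alpha))}.
$$

**Theorem 3.** *For every $\eta\in(0,1)$ there is $\alpha_0<1$ such that, for $\alpha\in(\alpha_0,1)$, parallel dynamics satisfies the following w.h.p.*

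*(i) If $\varepsilon\le(1-\eta)\varepsilon_*(\alpha)$, it converges to $\xi$.*

*(ii) If $\varepsilon\ge(1+\eta)\varepsilon_*(\alpha)$, it never visits a stored pattern or the negative of one.*

*Moreover, there is an absolute constant $C$ such that, for $\alpha\le1/2$, it converges to $\xi$ w.h.p. whenever $1-2\varepsilon\ge C\sqrt\alpha$.*

The proof is in Appendix A.7. For parallel updates this confirms both endpoints observed in [6]. Since $1/8>c_{\rm fix}$, typical cues are recovered from beyond the nearest spurious fixed point.

## 5 Conclusion

Flattening the Hebbian spectrum gives exact, worst-case error correction at every load below one. The basins have radius of order $(N-p)/\log(eN/(N-p))$. Near saturation, oscillations, spurious fixed points and the failure of typical cues set in at three different explicit multiples of this scale. The corresponding constants for serial trajectories, and the case of correlated patterns, remain open.

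## A Mathematical Proofs

### A.1 Proof of Lemma 1

Fix $T$ with $|T|=k$. Let $X_T$ contain the rows of $X$ indexed by $T$, and let $Y$ contain the others. The hypothesis makes both $k$ and $\log N$ at most a small multiple of $\eta^2m$.

By [18], with probability at least $1-2e^{-cm}$, the matrix $B=(Y^\top Y)^{-1}$ exists and $\|B\|\le CN/m^2$.

The number $1/B_{\mu\mu}$ is the squared distance from column $\mu$ of $Y$ to the span of the other columns. Given those columns, when they are linearly independent, it is the quadratic form of a projection of rank $m-k+1$. Hanson–Wright and a union bound give $1/B_{\mu\mu}=(1\pm\eta/20)m$ for all $\mu$, except with probability $Ce^{-c\eta^2m}$. Hence
$$
1+\operatorname{tr}B=(1\pm\eta/10)/\delta,\qquad\|B\|_F^2\le\|B\|\operatorname{tr}B\le CN^2/m^3 .
$$

The Woodbury identity gives
$$
Q_{TT}=I-X_T(Y^\top Y+X_T^\top X_T)^{-1}X_T^\top=(I+X_TBX_T^\top)^{-1}.
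$$
For a unit vector $w$, the vector $y=X_T^\top w$ is independent of $B$ and satisfies the hypotheses of Hanson–Wright. Thus $|y^\top By-\operatorname{tr}B|\le\eta/(10\delta)$, except with probability $2e^{-c\eta^2m}$.

A $1/4$-net of size $9^k$ now gives $\|\delta Q_{TT}^{-1}-I\|\le0.3\eta$, and hence $\|Q_{TT}/\delta-I\|\le\eta$. Finish with a union bound over the at most $(eN/k)^k$ sets $T$. Smaller sets inherit the bound. ∎

### A.2 Proof of Theorem 1

Apply Lemma 1 with $\eta=0.1$ to sets of size at most $4k$. For every pattern and every such set $T$, we have $\|A_{TT}-I\|\le0.1$ and $\|A^\circ_{TT}\|\le0.2$.

Let $|S|\le2k$. Let $R$ be any set of at most $2k$ neurons that are wrong after one parallel step with weights $J'$. Replacing $J$ by $J'$ adds to (1) a vector $e$ with $\|e\|\le\theta\sqrt N$. On $R$ we have $2f_i(S)-e_i\ge A_{ii}\ge0.9$, so
$$
0.9\sqrt{|R|}\le0.4\sqrt{|S|}+\theta\sqrt N.\tag{3}
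$$

(i) For $\theta=0$, (3) gives $|R|\le|S|/5<2k$. The new error set thus has fewer than $2k$ elements, and we may take $R$ to be all of it.

(ii) The energy starts at no more than $1.1k$, and every set of size $2k$ has energy at least $1.8k$. Serial dynamics therefore stops at a fixed point with fewer than $2k$ errors. By the argument for (i), this fixed point has no errors.

(iii) For $|S|\le k$, (3) gives $|R|\le0.4|S|+2.5\theta^2N<k$. This again applies to the whole new error set. Iterating proves the claim. ∎

### A.3 Proof of Lemma 2

We may assume $\eta\le1/2$ and $L\ge1$.

**Step 1: expose most patterns.** Let $n=Km$ for a large integer $K=K(\eta)$. Apply Lemma 1 to the first $N-n$ patterns. For $k\le m/L$ we have $k\log(eN/k)\le3m$, so the lemma covers these sizes when $K$ is large. Condition on these patterns and on the event of the lemma.

Let $V\in\mathbb R^{N\times n}$ be an orthonormal basis of their orthogonal complement. Then $\Psi=\sqrt{N/n}\,V^\top\operatorname{diag}(\xi)$ satisfies the first assertion.

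Let $X'$ contain the remaining $n-m$ patterns, and put $Z=V^\top X'$. Write $\Pi_Z$ for the projection onto the orthogonal complement of the columns of $Z$. Then
$$
Q=V\Pi_ZV^\top,\qquad A=K\Psi^\top\Pi_Z\Psi.\tag{4}
$$

**Step 2: couple $Z$ with a Gaussian matrix.** We claim that for every $\theta>0$ and small $\delta$, there is a standard Gaussian matrix $\widetilde Z$ with $\|Z-\widetilde Z\|\le\theta\sqrt n$ w.h.p.

We couple the columns independently. Realize a column $x$ of $X'$ as $x_i=B_i(\tau_i)$, where the $B_i$ are independent Brownian motions and $\tau_i$ is the exit time from $(-1,1)$. Put
$$
\rho(t)=\Pr(\tau_i>t),\qquad\Gamma_t=V^\top\operatorname{diag}(\mathbf 1\{\tau_i>t\})V .
$$
Then $\int_0^\infty\rho=\mathbb E\tau_i=1$. The martingale $V^\top(B_i(t\wedge\tau_i))_i$ has quadratic variation $\int_0^t\Gamma_s\,ds$. On an extended probability space it equals $\int_0^t\Gamma_s^{1/2}dW_s$ for an $n$-dimensional Brownian motion $W$. Define the corresponding column of $\widetilde Z$ by
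$$
\widetilde z=\int_0^\infty\rho(t)^{1/2}dW_t\sim\mathcal N(0,I).
$$

We show that $\Gamma_t$ is close to $\rho(t)I$. Fix $\beta\in(0,1)$, a time $t$ and a unit vector $w$, and put $y=Vw$. Then
$$
w^\top(\Gamma_t-\rho(t)I)w=\sum_iy_i^2\big(\mathbf 1\{\tau_i>t\}-\rho(t)\big).
$$
At most $2n/\beta^2$ indices have $y_i^2>\beta^2/(2n)$. Split them into groups of size at most $m/L$. By Step 1, the sum of $y_i^2$ over each group is at most $2n/N$. Their total contribution is thus at most $CK^2\delta L/\beta^2$, which is at most $\beta$ for small $\delta$.

The other indices satisfy $\sum y_i^4\le\beta^2/(2n)$. By Hoeffding's inequality, their contribution exceeds $\beta$ in absolute value with probability at most $2e^{-4n}$. A net of size $9^n$ gives $\|\Gamma_t-\rho(t)I\|\le4\beta$, except with probability $2e^{-n}$.

Both $\Gamma_t$ and the continuous function $\rho$ are nonincreasing. Applying the last bound at the times where $\rho$ is a multiple of $\beta$ yields
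$$
\sup_t\|\Gamma_t-\rho(t)I\|\le5\beta,\tag{5}
$$
except with probability $C\beta^{-1}e^{-n}$. So (5) holds for all columns w.h.p.

For a cutoff $t_0$, write $V^\top x-\widetilde z$ as
$$
\int_0^{t_0}\big(\Gamma_t^{1/2}-\rho(t)^{1/2}I\big)dW_t+V^\top\big(x_i-B_i(t_0\wedge\tau_i)\big)_i-\int_{t_0}^\infty\rho(t)^{1/2}dW_t .
$$

* In the first term, insert the indicator of $\|\Gamma_t-\rho(t)I\|\le5\beta$. This changes nothing on the event (5). It makes the term subgaussian in every direction, with variance proxy $5\beta t_0$.
* In the second term, the coordinates before multiplication by $V^\top$ are independent, centered and bounded by $2$. Each vanishes with probability $1-\rho(t_0)$, so its subgaussian norm tends to zero as $t_0\to\infty$.
* The third term is Gaussian with covariance $(\int_{t_0}^\infty\rho)I$.

Choose $t_0$ large and then $\beta$ small. For any prescribed $\theta'>0$, the matrix $Z-\widetilde Z$ then agrees w.h.p. with a matrix whose columns are independent, centered and $\theta'$-subgaussian. By the usual net bound, its norm is at most $C\theta'\sqrt n$ w.h.p. This proves the claim.

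**Step 3: compare the projections.** W.h.p. $s_{\min}(\widetilde Z)\ge\sqrt n/(4K)$. For $\theta<1/(4K)$ the two projections have equal rank, and so
$$
\|\Pi_Z-\Pi_{\widetilde Z}\|=\|\Pi_Z(\widetilde Z-Z)\widetilde Z^{+}\|\le4K\theta .
$$
The projection $\Pi_{\widetilde Z}$ is uniformly distributed with rank $m$. We may therefore realize it as $G^\top(GG^\top)^{-1}G$, where $G$ is standard Gaussian and independent of $\Psi$.

W.h.p. $\|(GG^\top/n)^{-1}-I\|\le CK^{-1/2}$. A union bound over at most $e^{3m}$ sets also gives $\|\widehat A_{TT}\|\le C$ for all $|T|\le m/L$, with $C$ absolute. By (4),
$$
\|A_{TT}-\widehat A_{TT}\|\le8K^2\theta+CK^{-1/2}.
$$
Choose $K$ large and then $\theta$ small. ∎

In the next two proofs we condition on a $\Psi$ satisfying the first assertion of Lemma 2. With $\Theta_T=(\Psi^\top\Psi)_{TT}$, we have
$$
\widehat A_{TT}=\Theta_T^{1/2}W_T\Theta_T^{1/2},\tag{6}
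$$
where $W_T$ is distributed as the sample second-moment matrix of $m$ standard Gaussian vectors in $\mathbb R^T$.

### A.4 Proof of Lemma 3

Assume $\eta\le1$. The set $\{\mathcal I\le2\}$ is compact in the positive definite cone, so $\mathcal I$ is uniformly continuous near it. By Lemma 2, its proof and (6), w.h.p. all the $W_T$ have bounded norm and are as close to $A_{TT}$ as we wish. It therefore suffices to prove the bound for $W_T$, with slack $\eta/2$, for $U$ in a net of size $C_\eta^{|T|}$.

For fixed $U$, the matrix $U^\top W_TU$ is an average of $m$ independent matrices $gg^\top$, with $g$ standard Gaussian in dimension at most three. Its Cramér rate function is $\mathcal I$. Hence
$$
\Pr\{\mathcal I(U^\top W_TU)\ge t\}\le e^{-mt+o(m)},
$$
uniformly for $t\in[0,2]$ by monotonicity in $t$.

For $j\le m/L$, the logarithm of the number of pairs $(T,U)$ with $|T|=j$ is at most
$$
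j\log(eN/j)+j\log C_\eta\le jL+(m/L)\log(eC_\eta L)\le jL+\eta m/4
$$
for small $\delta$. Take $t=jL/m+\eta/2$ and sum over $j$. ∎

### A.5 Proof of Lemma 4

Constants in this proof may depend on $M$. Fix a small $\beta>0$, and apply Lemma 2 with accuracy a sufficiently small multiple of $\beta$.

Take $rk$ disjoint blocks of neurons, each of size $h=\lfloor N/(rk)\rfloor\ge e^L$, and assign $k$ blocks to each $a\le r$. A *candidate* $\sigma$ selects one neuron from each block, and so defines sets $S_1,\dots,S_r$. Call it *good* if $\|\widehat A_{\sigma\sigma}-\Sigma\|\le\beta$. Let $\mathcal Z$ be the number of good candidates.

**Likelihood ratios.** Let $R$ be a set of blocks. The likelihood ratio of $m$ samples from $\mathcal N(0,\Sigma_{RR})$ against $\mathcal N(0,I)$, as a function of their second-moment matrix $W$, is
$$
\Lambda_R=\exp\Big(\frac m2\big[\operatorname{tr}\big((I-\Sigma_{RR}^{-1})W\big)-\log\det\Sigma_{RR}\big]\Big).
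$$
The matrix $I-\Sigma_{RR}^{-1}$ has bounded norm and rank at most $r$. Therefore
$$
\|W-\Sigma_{RR}\|\le2\beta\quad\Longrightarrow\quad|\log\Lambda_R-m\mathcal I(\Sigma_{RR})|\le C\beta m.\tag{7}
$$

**First moment.** Since $rk/m\le1/L$, for small $\delta$ the event $\|W-\Sigma\|\le\beta/2$ has probability at least $1/2$ under $\mathcal N(0,\Sigma)$. By (6) and (7),
$$
\Pr(\sigma\text{ is good})\ge\tfrac12e^{-m\mathcal I(\Sigma)-C\beta m}.
$$

**Second moment.** Suppose $\sigma$ and $\sigma'$ agree exactly on the blocks in $R$. If both are good, then $\widehat A$ has bounded norm on $\sigma\cup\sigma'$, a set of size at most $m/L$. By (6), the two corresponding submatrices of $W_{\sigma\cup\sigma'}$ are within $2\beta$ of $\Sigma$.

Let $\Lambda_\sigma$ and $\Lambda_{\sigma'}$ be their likelihood ratios. Given the shared Gaussian coordinates, these are independent and each has mean $\Lambda_R$. Thus $\mathbb E[\Lambda_\sigma\Lambda_{\sigma'}/\Lambda_R]=1$. Markov's inequality and (7) give
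$$
\Pr(\sigma,\sigma'\text{ are good})\le e^{-2m\mathcal I(\Sigma)+m\mathcal I(\Sigma_{RR})+C\beta m}.
$$
At most a fraction $h^{-|R|}$ of all pairs agree on $R$, so
$$
\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le4e^{C\beta m}\sum_R\exp\big(m\mathcal I(\Sigma_{RR})-|R|L\big).
$$

Suppose $R$ contains $x_ak$ of the blocks assigned to $a$, and put $D=\operatorname{diag}(x_a)$. The exponent in the sum equals
$$
\frac m2\big[\operatorname{tr}(D(M-I))-\log\det(I+D(M-I))\big]-kL\sum_ax_a .
$$
The determinant is positive and affine in each $x_a$. The expression is therefore convex in each $x_a$ separately, and is largest at a corner of $[0,1]^r$. At every corner it is nonpositive for large $N$, by the hypotheses on $M$. The sum is thus at most $2^{rk}$, which is at most $e^{\beta m}$ for small $\delta$. Consequently $\Pr(\mathcal Z>0)\ge e^{-C\beta m}$.

**Boosting the probability.** By Gaussian concentration, $G$ is w.h.p. within Frobenius distance $C\sqrt{\beta m}$ of a matrix that has a good candidate. That candidate satisfies $\|\widehat A_{\sigma\sigma}-\Sigma\|\le C\sqrt\beta$ for $G$ itself. Lemma 2 transfers this bound to $A$. Taking $\beta$ small completes the proof. ∎

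### A.6 Proof of Theorem 2

We use (2) throughout. The conclusion of Lemma 3 is unchanged when $A$ is conjugated by a diagonal sign matrix, so the lower bounds below hold for all patterns at once.

**Lower bound on $d_{\rm fix}$.** Let $S\neq\emptyset$ be a fixed point with $|S|\le m/L$. Summing $f_i(S)\ge A_{ii}/2$ over $i\in S$ gives $\mathcal E(S)/|S|\le1/2+o(1)$. The function $\mathcal I$ decreases on $(0,1)$, and $\mathcal I(1/2)=c_{\rm fix}$. Lemma 3, with slack $\eta/2$, gives $|S|L/m\ge c_{\rm fix}-\eta$.

**Lower bound on $r_{\rm par}$.** Suppose that $1\le|S|=k\le m/(2L)$ and that the next error set contains a set $S'$ of size $k$. Put $u=\mathbf 1_S/\sqrt k$, $v=\mathbf 1_{S'}/\sqrt k$ and $x=u^\top v$. Summing $f_i(S)\ge A_{ii}/2$ over $S'$ gives
$$
u^\top Av\le x-\tfrac12+o(1).
$$
Let $a_\pm$ be the Rayleigh quotients of $A$ at $u\pm v$. Then $2u^\top Av=(1+x)a_+-(1-x)a_-$. When $x=1$, omit $a_-$ throughout. Lemma 3 and Hadamard's determinant inequality give
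$$
\mathcal I(a_+)+\mathcal I(a_-)\le(2-x)kL/m+\eta/2 .
$$
For every $\lambda>-1$ we have $2\mathcal I(a)\ge\log(1+\lambda)-\lambda a$. Apply this with $\lambda_\pm=\pm t(1\pm x)$, where $t=\sqrt2-1$. The left side above is then at least $\varphi(x)-o(1)$, where
$$
\varphi(x)=\tfrac12\log(1+t+tx)+\tfrac12\log(1-t+tx)+t(\tfrac12-x).
$$
The function $\varphi$ is concave, with $\varphi(0)=2c_{\rm par}$ and $\varphi(1)=0.094\ldots>c_{\rm par}$. Hence $\varphi(x)\ge(2-x)c_{\rm par}$ on $[0,1]$, and so $kL/m\ge c_{\rm par}-\eta$. Every smaller nonempty error set shrinks strictly at each step.

**Upper bounds: choosing the sets.** Fix a small $\gamma\in(0,0.05)$. We use two choices of $M$:
$$
r=1:\quad M=\tfrac12-2\gamma;\qquad\qquad r=2:\quad M=\begin{pmatrix}\frac{1+\sqrt2}2&-\frac12-2\gamma\\-\frac12-2\gamma&\frac{1+\sqrt2}2\end{pmatrix}.
$$
As $\gamma\to0$, the ratio $\mathcal I(M)/r$ tends to $c_{\rm fix}$ and to $c_{\rm par}$, respectively. For $r=2$ we also have $\mathcal I(M_{aa})<0.01$. So Lemma 4 applies for any $c_*$ slightly above $\mathcal I(M)/r$.

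We choose positive constants in the following order, each small in terms of the earlier ones:
$$
\gamma,\quad\rho,\quad\nu,\quad c_*-\mathcal I(M)/r,\quad\beta,\quad\delta_0 .
$$
Take $k$ and the sets from Lemma 4, with accuracy $\beta$, and put $j=\lceil\rho k\rceil<k$. By Lemma 1 and the choice of $\rho$,
$$
\|A^\circ_{RR}\|\le\gamma/4\quad\text{whenever }|R|\le2j.\tag{8}
$$

For $r=1$ let $S=S'=S_1$. For $r=2$ let $(S,S')$ be either ordering of $(S_1,S_2)$. Call a neuron $i$ *weak* if $i\in S'$ and $f_i(S)<\frac12+\gamma$, or if $i\notin S'$ and $f_i(S)>\frac12-\gamma$.

**At most $2\nu k$ neurons are weak.** On $T$, the vector $f(S)$ is within Euclidean distance $2\beta\sqrt k$ of $-(\Sigma-I)\mathbf 1_S$. The latter equals $\frac12+2\gamma$ on $S'$ and is negative on $T\setminus S'$. So $T$ contains at most $4\beta^2k/\gamma^2\le\nu k$ weak neurons.

Suppose that $R$ is a set of $\lceil\nu k\rceil$ weak neurons outside $T$. Then $f_i(S)>0.45$ on $R$. Compress $A$ to the columns of $U$ together with $\mathbf 1_R/\sqrt{|R|}$, obtaining
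$$
M^+=\begin{pmatrix}M'&b\\b^\top&d\end{pmatrix},\qquad\|M'-M\|\le\beta .
$$
If $S=S_a$, then $b_a^2\ge0.45^2|R|/k$. By the Schur complement formula and $b^\top M'^{-1}b\ge b_a^2/M'_{aa}$,
$$
\mathcal I(M^+)=\mathcal I(M')+\tfrac12b^\top M'^{-1}b+\mathcal I(d-b^\top M'^{-1}b)\ge\mathcal I(M)-C\beta+\frac{0.45^2}{2(M_{aa}+\beta)}\cdot\frac{|R|}k .
$$
The last coefficient exceeds $0.2$ when $r=1$ and $0.08$ when $r=2$. In both cases it exceeds $c_*+0.01$. On the other hand, Lemma 3 gives $\mathcal I(M^+)\le rc_*+c_*|R|/k+\beta$. Therefore
$$
0.01\nu\le rc_*-\mathcal I(M)+(C+1)\beta,
$$
which contradicts the choice of constants.

**An oscillating trajectory ($r=2$).** Let $F$ be an error set with $|F\triangle S|\le j$, and let $F'$ be its parallel successor. By (1) and (2), every $i\in F'\triangle S'$ that is not weak satisfies $|f_i(F)-f_i(S)|\ge\gamma/2$. By (8), the squares of these differences sum to at most $\gamma^2j/16$ over any $j$ or fewer neurons. So there are at most $j/4$ such neurons, and
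$$
|F'\triangle S'|\le j/4+2\nu k\le j .
$$
The trajectory started at $S_1$ thus alternates forever between the radius-$j$ balls around $S_1$ and $S_2$. Neither ball contains the empty set. Hence $r_{\rm par}<k$.

**A spurious fixed point ($r=1$).** Let $|F\triangle S|=j$ and $w=\mathbf 1_F-\mathbf 1_S$. Then
$$
\mathcal E(F)-\mathcal E(S)=\sum_iw_i\big(A_{ii}-2f_i(S)\big)+w^\top A^\circ w .
$$
Each index in $F\triangle S$ that is not weak contributes at least $\gamma$ to the sum. Lemma 3 bounds the norm of $A$ by an absolute constant on sets of size at most $m/L$, so the weak indices contribute at least $-C\sqrt\nu\,k$ in total. With (8),
$$
\mathcal E(F)-\mathcal E(S)\ge\gamma(j-2\nu k)-C\sqrt\nu\,k-\gamma j/4>0 .
$$
A minimizer of $\mathcal E$ over the radius-$j$ ball around $S$ therefore lies in the interior of the ball. It is a nonempty local minimum, so $d_{\rm fix}\le k+j$.

Taking $\gamma$ and $\rho$ small proves both upper bounds. ∎

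### A.7 Proof of Theorem 3

**The first step.** Condition on an $X$ of rank $p$ that satisfies (2). Let $S$ be the random initial error set, and put
$$
Y_i=A_{ii}-2f_i(S),\qquad q=1-2\varepsilon,\qquad v^2=4\varepsilon(1-\varepsilon)\frac{\alpha}{1-\alpha}.
$$
The identities $A\mathbf 1=0$ and $A^2=A/\delta$ give, uniformly in $i\ne l$,
$$
\mathbb EY_i=qA_{ii}\to q,\qquad\operatorname{Var}Y_i=4\varepsilon(1-\varepsilon)(A_{ii}/\delta-A_{ii}^2)\to v^2,
$$
$$
\operatorname{Cov}(Y_i,Y_l)=4\varepsilon(1-\varepsilon)A_{il}(1/\delta-A_{ii}-A_{ll})\to0 .
$$
After centering, each pair $(Y_i,Y_l)$ is a sum of independent terms that are uniformly $o(1)$. By the Lindeberg theorem, the pairs converge uniformly to independent copies of $q+vg$, where $g$ is standard normal. The empirical distribution of the $Y_i$ therefore converges in probability to the law of $q+vg$.

Let $\overline\Phi$ be the standard normal tail. After one step, the fraction of errors tends to $\overline\Phi(q/v)$ in probability. Since the second moments are bounded, (1) also gives
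$$
\frac{\|Js_0\|_1}m=\frac1N\sum_i|Y_i|\ \longrightarrow\ \mathbb E|q+vg|=1-2\varepsilon+2\,\mathbb E(vg-q)_+.\tag{9}
$$
From now on $\delta$ denotes its limit $1-\alpha$.

**Success.** By Theorem 1, which applies to all states simultaneously, it suffices that $\overline\Phi(q/v)<c\delta/\log(e/\delta)$.

If $\varepsilon\le(1-\eta)\delta/(8L)$, then $q^2/(2v^2)\ge(1-o(1))L/(1-\eta)$ as $\delta\to0$. Hence $\overline\Phi(q/v)\le\delta^{1+\eta/2}$ for small $\delta$, which proves (i).

If $\alpha\le1/2$, then $v^2\le2\alpha$ and $\delta/\log(e/\delta)$ is bounded below. So $q\ge C\sqrt\alpha$ suffices, which proves the last assertion.

**Failure.** Since $J$ is symmetric,
$$
\|Js_{t+1}\|_1\ge s_t^\top Js_{t+1}=s_{t+1}^\top Js_t=\|Js_t\|_1 .
$$
At every stored pattern and its negative, this quantity equals $\operatorname{tr}Q=m$. By (9), it is enough to show that $\mathbb E(vg-1)_+>\varepsilon$.

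Suppose first that $(1+\eta)\delta/(8L)\le\varepsilon\le\delta$. Let $v_0\le v$ be the value of $v$ at the left endpoint, so that $1/(2v_0^2)=(1+o(1))L/(1+\eta)$. For small $\delta$,
$$
\mathbb E(vg-1)_+\ge v_0\,\overline\Phi(1/v_0+1)=\delta^{1/(1+\eta)+o(1)}>\delta\ge\varepsilon .
$$
Suppose instead that $\delta<\varepsilon\le1/2$, with $\delta<0.01$. Then $v^2\ge\varepsilon/\delta\ge1$, and
$$
\mathbb E(vg-1)_+\ge v\,\mathbb E(g-1)_+\ge0.08\sqrt{\varepsilon/\delta}>\varepsilon .
$$
This proves (ii). ∎

## B Limitations

The patterns are independent and unbiased, and the dynamics is noiseless. The three sharp constants are limits as the load tends to one. At intermediate loads we determine the worst-case radius only up to absolute constants. For serial dynamics we determine the order of the worst-case radius and the location of the nearest spurious fixed point, but not the threshold for random errors.
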